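\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\wto}{\overset{w}{\rightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\title{Parameter estimation for the FOU$(p)$ process of large order:\\
beyond Whittle's formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the FOU$(p)$ process with a single $\lambda$, sampled on $[0,T]$ with mesh $\Delta$, where $T\to\infty$ and $\Delta\to0$. The order $p$ may depend on the sample size in any way, and may be infinite. The natural parameter is then $\kappa=\lambda\sqrt p$. For every Hurst index we prove that its Fisher information has exact order
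\[
T\min\{p,\ \log(1/\Delta),\ T^{2/3}\}^{3/2},
\]
that the model is locally asymptotically normal, and that maximum likelihood is efficient. For large orders and fine meshes Whittle's information formula fails, and $T(\hat\kappa-\kappa)$ converges to $\mathcal N(0,4)$. We also find the sharp threshold for recovering $p$, and the sharp threshold above which different $\lambda$'s can be replaced by a single one without loss. These results follow from a general theorem on stationary Gaussian samples with exponentially small spectral densities. In it, the Lebesgue measure of Whittle's formula is replaced by the equilibrium measure of an obstacle problem. The theorem also gives efficient estimators, with rates between $n^{1/2}$ and $n^{3/2}$, for time series with a flat spectral zero, including deterministic ones.
\end{abstract}

AMS: 62M10, 62M15, 62F12, 31A15

\section{Introduction}

The FOU$(p)$ processes were defined by Kalemkerian and Le\'on \cite{KL}, following a construction in \cite{ACC}. They are obtained by passing a fractional Brownian motion, with Hurst index $H$ and scale $\sigma$, through $p$ Ornstein--Uhlenbeck filters with rates $\lambda_1,\dots,\lambda_p$. In \cite{KL,K20}, $H$ and $\sigma$ are estimated by quadratic variations \cite{IL}, and the rates by a weighted Whittle contrast. In \cite{K22} Kalemkerian argues from data that little is lost by taking all the rates equal. In that case he proves
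\begin{equation}\label{var}
\V(X_t)=\frac{\sigma^2H\Gamma(2H)}{\lambda^{2H}}\prod_{i=1}^{p-1}\Big(1-\frac Hi\Big),
\end{equation}
and derives a plug-in estimator of $\lambda$ with rate $\sqrt T$, for fixed $p$ and $1/2<H<3/4$.

The product in \eqref{var} is equivalent to $p^{-H}/\Gamma(1-H)$, so for large $p$ the variance depends on $\lambda$ and $p$ essentially through $\kappa=\lambda\sqrt p$. This is visible in Table 5 of \cite{K22}. The fits of orders $1$ to $4$ with free $\sigma$ give $\hat\lambda\sqrt p=1.07,\ 0.85,\ 0.80,\ 0.78$, and the two largest orders are the preferred ones. Three questions arise. How precisely can $\lambda$ be estimated when the order is large? Up to what size can the order be read from the data? And when is a single $\lambda$ really enough?

The existing likelihood theory does not answer them. It rests on Whittle's formula, by which the Fisher information of a record of length $T$ is asymptotically
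\begin{equation}\label{whittle}
I^W=\frac T{4\pi}\int\big(\partial_\theta\log f_\theta(x)\big)^2dx,
\end{equation}
where $f_\theta$ is the spectral density. The formula has been justified for densities with a pole or a zero of power type \cite{Da,LRR,CGLL,TYZ}. Chong and Mies \cite{CM} extended it to triangular arrays under power-law bounds with fixed exponents; see also \cite{CSZ} for a related Ornstein--Uhlenbeck model. But the spectral density of FOU$(p)$ has a zero of order $2p-1-2H$. As $p\to\infty$ with $\kappa$ fixed, it tends to a multiple of $|x|^{-1-2H}e^{-\kappa^2/x^2}$. The limit process is deterministic, and \eqref{whittle} is infinite for it. Prediction in the presence of such flat zeros has been studied since Rosenblatt \cite{Ro,BGT}, but we know of no corresponding theory of efficient estimation.

We show that $T\,dx/2\pi$ in \eqref{whittle} has to be replaced by an equilibrium measure, which gives no mass to the frequencies that are too weak to be resolved. We compute this measure and answer the three questions. The link between equilibrium measures and orthogonal polynomials with exponential weights is classical \cite{ST,To,LL}. We need a local version of it, in a shrinking frequency window that contains an arbitrarily small fraction of the degrees of freedom, and we prove that version here.

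Section \ref{prelim} contains the definitions. Section \ref{estim} states the general theorem and the results on estimation. Section \ref{comp} compares them with Whittle's formula and with the plug-in estimator, and compares one $\lambda$ with several. Section \ref{appl} applies the general theorem to discrete time series. The conclusions are in Section \ref{concl} and all proofs are in Section \ref{proofs}.

\section{Preliminaries}\label{prelim}

Let $B_H$ be a fractional Brownian motion with $H\in(0,1)$, and let $T_\lambda(y)(t)=\int_{-\infty}^te^{-\lambda(t-s)}dy(s)$.

\begin{definition}
For $\sigma,\lambda_1,\dots,\lambda_p>0$, the FOU$(\lambda_1,\dots,\lambda_p,\sigma,H)$ process is $X=T_{\lambda_1}\circ\dots\circ T_{\lambda_p}(\sigma B_H)$. We call $\kappa=(\sum_i\lambda_i^2)^{1/2}$ its size.
\end{definition}

We use only the following fact from \cite{KL,K20}. The process is centered, stationary and Gaussian, and $\E(X_0X_t)=\int_\R e^{itx}f(x)dx$ with
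\begin{equation}\label{spec}
f(x)=\frac{\sigma^2\Gamma(2H+1)\sin(\pi H)}{2\pi}\,|x|^{-\beta}e^{-Q(x)},\qquad
Q(x)=\sum_{i=1}^p\log\Big(1+\frac{\lambda_i^2}{x^2}\Big),
\end{equation}
where $\beta=1+2H$.

\begin{definition}
The FOU$(\infty)$ process of size $\kappa$ is the centered stationary Gaussian process with spectral density \eqref{spec} and $Q(x)=\kappa^2/x^2$.
\end{definition}

\begin{remark}
If $\lambda_i=\kappa/\sqrt p$ for all $i$, then $Q$ increases to $\kappa^2/x^2$ as $p\to\infty$. We therefore count FOU$(\infty)$ among the models with a single $\lambda$, with $\max_i\lambda_i=0$. It is deterministic, because $\int(1+x^2)^{-1}\log f(x)\,dx=-\infty$.
\end{remark}

\begin{notation}
We observe $X_\Delta,\dots,X_{n\Delta}$, where $\Delta=\Delta_n\to0$ and $T=n\Delta\to\infty$. For the model with a single $\lambda$, order $p\in\{1,2,\dots,\infty\}$ and size $\kappa$, the law of this sample is $P_{p,\kappa}$. Sizes belong to a fixed compact interval $\Theta\subset(0,\infty)$. We put
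\[
L=\log(1/\Delta),\qquad M=\min\{L,T^{2/3}\},\qquad m=\min\{p,M\}.
\]
The letters $c,C$ denote positive constants independent of $n$, and $a_n\asymp b_n$ means $c\le a_n/b_n\le C$. Inequalities involving $n$ are asserted for large $n$.
\end{notation}

\section{Parameter estimation}\label{estim}

\subsection{A replacement for Whittle's formula}\label{general}

Let $\delta=\delta_n\to0$ with $N=n\delta\to\infty$, and put $J=[-\pi/\delta,\pi/\delta]$. A \emph{weight} is an even, integrable, almost everywhere positive function on $J$. Write
\[
\Sigma_n(w)=\Big(\int_Je^{i(j-k)\delta\xi}w(\xi)d\xi\Big)_{j,k=1}^n,\qquad P_w=\mathcal N(0,\Sigma_n(w)).
\]
Every centered stationary Gaussian sample with an almost everywhere positive spectral density has this form. The number $\delta$ only fixes the unit of frequency.

\begin{definition}
Let $q:\R\setminus\{0\}\to[0,\infty)$ be continuous, and bounded on $\{|\xi|\ge1\}$. The weights $w_n$ have field $q$ if
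\begin{itemize}
\item[(A1)] $-N^{-1}\log w_n\to q$ locally uniformly on $\R\setminus\{0\}$;
\item[(A2)] for some $C_0>0$, $\int_Jw_n\le e^{C_0N}$, and $w_n(\xi)\ge(2|\xi|)^{-C_0N}$ for $1\le|\xi|\le\pi/\delta$.
\end{itemize}
\end{definition}

\begin{definition}
A potential for $q$ is a subharmonic function $U$ on $\C$ such that $U(z)-|\mathrm{Im}\,z|$ is bounded, the measure $\mu=\frac1{4\pi}\nabla^2U$ is supported on $\R$, and
\[
U\le q\ \text{ on }\R\setminus\{0\},\qquad U=q\ \text{ on }\supp\mu\setminus\{0\}.
\]
We call $\mu$ the equilibrium measure of $q$.
\end{definition}

\begin{definition}
A sequence of even real functions $\psi_n$ on $J$, with $\psi_nw_n$ integrable, is admissible with limit $\psi$ if
\begin{itemize}
\item[(B1)] outside a finite set, $\psi$ is continuous and $\psi_n\to\psi$ locally uniformly;
\item[(B2)] for some $a>1/2$ and every $\eta>0$, $|\psi_n(\xi)|\le C_\eta|\xi|^{-a}$ for $\eta\le|\xi|\le\pi/\delta$;
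\item[(B3)] either $\sup_J|\psi_n|\le C$, or
$\displaystyle\lim_{\eta\to0}\limsup_n\frac1N\log\int_{-\eta}^\eta(1+|\psi_n|)w_n=-\infty$.
\end{itemize}
\end{definition}

Admissible sequences form a vector space. For $Y\sim P_{w_n}$ let $\zeta=\Sigma_n(w_n)^{-1/2}Y$, and put
\[
A_n(\psi)=\Sigma_n(w_n)^{-1/2}\Sigma_n(\psi w_n)\Sigma_n(w_n)^{-1/2},\qquad
S_n(\psi)=\frac{\zeta^{\top}A_n(\psi)\zeta-\tr A_n(\psi)}{2\sqrt N}.
\]
If $w_n$ depends smoothly on $\theta$ and $\psi=\partial_\theta\log w_n$, then the exact score is $\sqrt NS_n(\psi)$, and the exact Fisher information is $N\,\V(S_n(\psi))$.

\begin{theorem}\label{Tgen}
Suppose that the weights $w_n$ have field $q$.
\begin{enumerate}
\item There is exactly one potential for $q$. Its equilibrium measure $\mu$ has no atoms and has infinite total mass. It equals $d\xi/2\pi$ if and only if $q$ is constant.
\item If $\psi_n$ is admissible with limit $\psi$, then $\mathcal J=\frac12\int\psi^2d\mu$ is finite and, under $P_{w_n}$,
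\[
\V(S_n(\psi_n))\to\mathcal J,\qquad S_n(\psi_n)\wto\mathcal N(0,\mathcal J).
\]
\item If moreover $\tilde w_n=(1+N^{-1/2}\psi_n)w_n$ is a weight, then under $P_{w_n}$
\[
\log\frac{dP_{\tilde w_n}}{dP_{w_n}}=S_n(\psi_n)-\frac{\mathcal J}2+o_P(1).
\]
\end{enumerate}
\end{theorem}

Whittle's formula is the case of a constant field. No derivative of $w_n$ is needed, and no lower bound near the origin. For the fields of interest here, $\mu$ is given by a superposition formula of the type found by Buyarov and Rakhmanov \cite{BR}.

\begin{proposition}\label{Pexp}
Suppose that $q(\xi)=\int_0^\infty\Phi(\sqrt{\xi^2+y^2})\,dy$, where $\Phi$ is a decreasing bijection of $(0,\infty)$ with inverse $u\mapsto\epsilon_u$. Then $\supp\mu=\{|\xi|\ge\epsilon_1\}$, and for every even Borel function $\Psi\ge0$,
\[
\int\Psi\,d\mu=\frac1\pi\int_0^1\!\!\int_0^\infty\Psi\big(\sqrt{\epsilon_u^2+y^2}\big)\,dy\,du .
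\]
\end{proposition}

\subsection{Estimation of $\lambda$}

Let $p=p_n\in\{1,2,\dots,\infty\}$ be any sequence, and let $\kappa=\kappa_n$ stay in a compact subset of the interior of $\Theta$. For now $p$, $H$ and $\sigma$ are known; the next two subsections deal with unknown values. Let $I_n$ be the exact Fisher information of the sample for $\kappa$, and let $Z_n$ be the score divided by $\sqrt{I_n}$. Let $\hat\kappa$ maximize the likelihood over $\Theta$. For finite $p$ put $\hat\lambda=\hat\kappa/\sqrt p$.

\begin{theorem}\label{Tmain}
Let $H\in(0,1)$, $\Delta\to0$ and $T\to\infty$.
\begin{enumerate}
\item $I_n\asymp T\min\{p,\log(1/\Delta),T^{2/3}\}^{3/2}$.
\item Under $P_{p,\kappa}$ we have $Z_n\wto\mathcal N(0,1)$ and, for every $u\in\R$,
\[
\log\frac{dP_{p,\kappa+u/\sqrt{I_n}}}{dP_{p,\kappa}}=uZ_n-\frac{u^2}2+o_P(1),\qquad
\sqrt{I_n}\,(\hat\kappa-\kappa)=Z_n+o_P(1).
\]
\item If $L/\min\{p,T^{2/3}\}\to\infty$, then
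\begin{equation}\label{info}
I_n\sim\frac{T^2}{16}\,\frac{\tau(4+3\tau+\tau^2)}{1+\tau},
\quad\text{where $\tau\in(0,1]$ solves}\quad
\frac{(1-\tau)^3(1+\tau)}{\tau^2}=\frac{\kappa^2T^2}{4p^3}.
\end{equation}
\item If $L/\min\{p,T^{2/3}\}\to0$, then $I_n\sim\dfrac{2T}{3\pi\kappa}\big((1+2H)L\big)^{3/2}$.
\end{enumerate}
\end{theorem}

By part 2, $\hat\kappa$ is efficient in the sense of the convolution theorem \cite[Chapter 8]{vdV}. Part 3 shows a transition at $p\asymp T^{2/3}$, that is, at $p\asymp\lambda T$. Under its hypothesis,
\begin{align*}
p\sqrt{T/(2\lambda)}\,(\hat\lambda-\lambda)&\wto\mathcal N(0,1)&&\text{if }p/T^{2/3}\to0,\\
T(\hat\kappa-\kappa)&\wto\mathcal N(0,4)&&\text{if }p/T^{2/3}\to\infty .
\end{align*}
The first line is what \eqref{whittle} predicts. In the second the rate is $T$, and the limit depends on none of the parameters.

\begin{remark}
The rate $T$ needs an exponentially fine mesh. If $\Delta$ is a negative power of $T$ and $p\ge\log T$, the optimal rate is $\sqrt T(\log T)^{3/4}$. So for large orders, sampling faster improves the rate of estimation of $\lambda$, which does not happen for fixed $p$.
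\end{remark}

\subsection{Estimation of $p$}

Let $\hat p$ be the order obtained by maximizing the likelihood jointly over $\{1,\dots,\lfloor T\rfloor\}\times\Theta$.

\begin{theorem}\label{Torder}
Let $p=p_n$ be finite.
\begin{enumerate}
\item If $p=o(T^{1/4}M^{7/8})$, then $P_{p,\kappa}(\hat p=p)\to1$. Hence the joint estimator of $\lambda$ has the same limit law as when $p$ is known.
\item If $p\ge cT^{1/4}M^{7/8}$, then $P_{p,\kappa}$ and $P_{p+1,\kappa}$ are mutually contiguous. Hence no estimator finds the order with probability tending to one under both.
\end{enumerate}
\end{theorem}

\subsection{Estimation of $H$ and $\sigma$}

We use the estimators of \cite{IL,K22} with the filter $(1,-2,1)$. For $j=1,2$ put
\[
V_j=\frac1n\sum_{i=1}^{n-2j}\big(X_{i\Delta}-2X_{(i+j)\Delta}+X_{(i+2j)\Delta}\big)^2,\qquad
\hat H=\frac12\log_2\frac{V_2}{V_1},\qquad \hat\nu=\log\frac{V_1}{4-4^{\hat H}} .
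\]
Here $\hat\nu$ estimates $\nu=\log(\sigma^2\Delta^{2H})$. Following Le Cam's device \cite[Section 5.7]{vdV}, we round $(\hat H,\hat\nu)$ to a nearest point of $n^{-1/2}\mathbb Z^2$. If the estimate of $H$ falls outside $(0,1)$, arbitrary values are used.

\begin{theorem}\label{Tnuis}
Suppose that $p\ge2$ and $T\Delta^3=O(1)$. Compute $\hat\kappa$ and $\hat p$ with the rounded estimates in place of $(H,\nu)$. Then $\sqrt{I_n}(\hat\kappa-\kappa)=Z_n+o_P(1)$ still holds, and so does part 1 of Theorem \ref{Torder}.
\end{theorem}

\section{A comparison}\label{comp}

We first compare \eqref{info} with Whittle's formula, which for finite $p$ gives $I^W=Tp^{3/2}/(2\kappa)$. Under the hypothesis of \eqref{info},
\[
\frac{I_n}{I^W}\sim\frac{(1-\tau)^{3/2}(4+3\tau+\tau^2)}{4\sqrt{1+\tau}} .
\]
Table \ref{tab} evaluates this ratio. Whittle's formula overstates the information once $p$ is comparable with $\lambda T$.

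\begin{table}[ht]
\caption{Limit of $I_n/I^W$ as a function of the limit of $\lambda T/p$.}\label{tab}
\centering
\begin{tabular}{|c||c|c|c|c|c|c|}
\hline
$\tau$ & $0$ & $0.1$ & $0.25$ & $0.5$ & $0.75$ & $1$\\ \hline
$\lambda T/p$ & $\infty$ & $17.91$ & $5.81$ & $1.73$ & $0.44$ & $0$\\ \hline
$I_n/I^W$ & $1$ & $0.877$ & $0.699$ & $0.415$ & $0.161$ & $0$\\ \hline
\end{tabular}
\end{table}

\begin{remark}
The plug-in estimator $\check\lambda$ of \cite{K22} misses the optimal rate whenever $p\to\infty$, even if $H$ and $\sigma$ are known. By \eqref{var}, $(\lambda/\check\lambda)^{2H}=\hat\mu_2/\E\hat\mu_2$, where $\hat\mu_2=n^{-1}\sum_i X_{i\Delta}^2$. The spectral density of order $p$ lies between those of orders $\infty$ and $1$. So the variance is bounded and the covariance is bounded below on a fixed neighbourhood of lag zero, which gives $\V(\hat\mu_2)\ge c/T$. The fourth moment of a centered Gaussian quadratic form is at most $15$ times its squared variance. The Paley--Zygmund inequality then shows that $\check\lambda/\lambda-1$ is not $o_P(T^{-1/2})$, whereas $\hat\lambda/\lambda-1=O_P(T^{-1/2}m^{-3/4})$.
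\end{remark}

We now compare one $\lambda$ with several. We say that the rates are \emph{spread} if, for a fixed $\varepsilon>0$,
\[
\Big(\sum_i\lambda_i^2\Big)\Big(\sum_i\lambda_i^6\Big)\ge(1+\varepsilon)\Big(\sum_i\lambda_i^4\Big)^2 .
\]
This holds, for example, if half of the rates equal $\lambda$ and the others equal $2\lambda$. We write $d_{TV}$ for the total variation distance, with values in $[0,1]$.

\begin{theorem}\label{Tsame}
Let $P_n$ be the law of the sample of an FOU$(\lambda_1,\dots,\lambda_p,\sigma,H)$ process of size $\kappa\in\Theta$. The order and the rates may depend on $n$, subject to $\max_i\lambda_i^2\le C/p$.
\begin{enumerate}
\item If $p/(T^{1/4}M^{11/8})\to\infty$, then $d_{TV}(P_n,P_{p^*,\kappa})\to0$ for $p^*=\lceil\kappa^4/\sum_i\lambda_i^4\rceil$.
\item If $p/(T^{1/4}M^{11/8})\to0$ and the rates are spread, then
\[
\inf_{1\le\tilde p\le\infty,\ \tilde\kappa\in\Theta}d_{TV}(P_n,P_{\tilde p,\tilde\kappa})\to1 .
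\]
\end{enumerate}
\end{theorem}

Above the threshold, no test can asymptotically tell the process from the model $P_{p^*,\kappa}$ with a single $\lambda$. Below it, a process with spread rates is asymptotically singular to every such model with the same $H$ and $\sigma$.

\section{Application to time series with a flat spectral zero}\label{appl}

The same phenomenon occurs for a fixed time series, with no mesh involved. Let $Y_1,\dots,Y_n$ be a centered Gaussian sample with $\E(Y_jY_k)=\int_{-\pi}^\pi e^{i(j-k)x}f_\theta(x)dx$, where
\[
f_\theta(x)=f_0(x)\exp(-\theta|x|^{-\alpha}).
\]
Here $\alpha>1/2$ and $f_0$ are known, and $f_0$ is even and bounded away from $0$ and $\infty$. The integral \eqref{whittle} diverges, and for $\alpha\ge1$ the series is deterministic. Rosenblatt's example \cite{Ro} has a zero of this type with $\alpha=1$.

\begin{theorem}\label{Tflat}
Let $\theta$ be interior to $\Theta$, and let $\mathrm B$ be the beta function. The Fisher information satisfies
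\[
I_n(\theta)\sim\frac{(\alpha+1)\,\mathrm B(\frac12,\alpha-\frac12)}{12\pi\alpha}
\left(\frac{\mathrm B(\frac12,\frac\alpha2)}{2\theta}\right)^{\frac{2\alpha-1}{\alpha+1}}n^{\frac{3\alpha}{\alpha+1}} .
\]
The model is locally asymptotically normal with rate $\sqrt{I_n(\theta)}$. The maximum likelihood estimator over $\Theta$ is efficient, and $\sqrt{I_n(\theta)}(\hat\theta-\theta)\wto\mathcal N(0,1)$.
\end{theorem}

As $\alpha$ runs over $(1/2,\infty)$, the optimal rate runs over all powers strictly between $n^{1/2}$ and $n^{3/2}$.

\section{Conclusions}\label{concl}

The information in an FOU$(p)$ sample is limited by the smallest of $p$, $\log(1/\Delta)$ and $T^{2/3}$, and maximum likelihood attains the resulting bound. On the finest meshes there are three thresholds. Whittle's formula fails from $p\asymp T^{2/3}$ on, the order cannot be recovered from $p\asymp T^{5/6}$ on, and a single $\lambda$ suffices beyond $p\asymp T^{7/6}$. On polynomial meshes the last two become $T^{1/4}(\log T)^{7/8}$ and $T^{1/4}(\log T)^{11/8}$.

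All our results are asymptotic. When $L\asymp\min\{p,T^{2/3}\}$, the constant in the information is given by \eqref{Jlim} below, which we have not put in closed form. For unknown $H$ and $\sigma$ we assumed $p\ge2$ and $T\Delta^3=O(1)$.

\section{Proofs}\label{proofs}

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms, and $z=x+iy$.

\subsection{The general theorem}

We use three classical facts about subharmonic functions.
\begin{itemize}
\item[(S1)] A locally uniformly bounded sequence of subharmonic functions has a subsequence $U_n$ converging in $L^1_{loc}$ to a subharmonic function $U$. Along it, $\limsup\sup_E(U_n-h)\le\sup_E(U-h)$ for compact $E$ and continuous $h$ \cite[Theorem 4.1.9]{Ho}.
\item[(S2)] If the restriction of a subharmonic function to the support of its Riesz measure is finite and continuous at a point, then the function is continuous there \cite[Sections 3.1 and 3.7]{Ra}.
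\item[(S3)] A bounded subharmonic function on $\C\setminus\{0\}$ is constant \cite[Section 3.6]{Ra}.
\end{itemize}

Let $w_n$ have field $q$. Let $\mathcal E_n\subset L^2(J,w_n)$ be the span of the functions $e^{i(j-(n+1)/2)\delta z}$, $1\le j\le n$, and let $\Pi$ be the orthogonal projection onto it. For an orthonormal basis $F_1,\dots,F_n$ put
\[
k_n(z)=\sum_j|F_j(z)|^2=\max\Big\{|F(z)|^2:F\in\mathcal E_n,\ \int_J|F|^2w_n=1\Big\},
\qquad d\rho_n=k_nw_n\mathbf 1_J\,d\xi .
\]
The matrix $A_n(\psi)$ represents the form $F\mapsto\int\psi|F|^2w_n$ in an orthonormal basis of $\mathcal E_n$. For bounded $\psi$ it thus represents $\Pi\psi\Pi$. Therefore
\begin{equation}\label{norms}
\|A_n(\psi)\|\le\sup|\psi|,\qquad \|A_n(\psi)\|_1\le\int|\psi|\,d\rho_n,\qquad
\|A_n(\psi)\|_2^2\le\int\psi^2d\rho_n .
\end{equation}
For $y\ne0$ let $\omega_z(d\xi)=|y|\,d\xi/(\pi|z-\xi|^2)$. If $F\in\mathcal E_n$, then $e^{\pm iNz/2}F(z)$ is bounded on $\{\pm y>0\}$. Poisson's inequality for bounded analytic functions gives
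\begin{equation}\label{poisson}
\log|F(z)|^2\le N|y|+\int_\R\log|F|^2\,d\omega_z .
\end{equation}
The proof of Theorem \ref{Tgen} rests on four lemmas.

\begin{lemma}\label{Lbound}
There is $C_1$ such that $e^{(N-\delta)|y|-C_0N}\le k_n(z)\le e^{N|y|}(2+|z|)^{C_1N}$ for all $z$.
\end{lemma}

\begin{lemma}\label{Lpot}
Let $s_z(\xi)=4|\sin(\delta(z-\xi)/2)|^2$ and $W_n(z)=\int\log s_z\,d\rho_n$. Then
\[
|\nabla(\log k_n-W_n)(z)|\le2/|y|+\delta\qquad(y\neq0).
\]
Moreover, $\rho_n([-R,R])\le CNR$ for all $R\ge1$.
\end{lemma}

\begin{lemma}\label{Lconv}
Part 1 of Theorem \ref{Tgen} holds, and $\rho_n/N\to\mu$ vaguely.
\end{lemma}

\begin{lemma}\label{Lcomm}
For even real $\chi\in C_c^\infty(\R)$ and bounded even real $\psi$,
\[
\Big|\tr A_n(\psi)A_n(\chi)-\int\psi\chi\,d\rho_n\Big|\le C_\chi\sup|\psi| .
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Lbound}]
For the lower bound, use $F(z)=e^{\mp i(N-\delta)z/2}$ and (A2).

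For the upper bound let $\int_J|F|^2w_n=1$ and $K=\max_\R|F(\xi)|^2|\xi+i|^{-C_0N}$. Since $|F|$ has period $2\pi/\delta$, the maximum is attained at some $\xi_0\in J$. By \eqref{poisson},
\[
|F(z)|^2\le Ke^{N|y|}\,\big|x+i(1+|y|)\big|^{C_0N},
\]
so it suffices to prove $K\le e^{CN}$.

The subharmonic function $h(z)=N^{-1}\log|F(\xi_0+z)/F(\xi_0)|^2$ satisfies $h(0)=0$ and $h(z)\le|y|+C_0\log(1+|z|)$. Its mean over the unit circle is nonnegative, so $h(z_1)\ge-C$ at some point of that circle with $|\mathrm{Im}\,z_1|\ge1/2$. By \eqref{poisson}, $\int h\,d\omega_{z_1}\ge-C$. Since $\int h^+d\omega_{z_1}\le C$, we get $\int_{-2}^2h^-d\xi\le C$.

Choose an interval $E$ of length one inside $[\xi_0-2,\xi_0+2]\cap J\setminus(-1,1)$. By Jensen's inequality and (A2),
\[
0\ge\int_E\log(|F|^2w_n)\ge\log|F(\xi_0)|^2-CN-C_0N\log(2|\xi_0|+4).
\]
This gives $K\le e^{CN}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lpot}]
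Replace the basis $e^{ij\delta\xi}$, $0\le j<n$, by the constant $1$ and the functions $(e^{i\delta\xi}-e^{i\delta z})e^{ij\delta\xi}$, $0\le j<n-1$. This does not change the Gram determinant. The last $n-1$ functions span the elements vanishing at $z$, and the squared distance from $1$ to that span is $|e^{i\delta z}|^{-(n-1)}/k_n(z)$. Since $|e^{i\delta\xi}-e^{i\delta z}|^2=|e^{i\delta z}|s_z(\xi)$, we obtain
\[
k_n(z)=\det\Sigma_{n-1}(s_zw_n)/\det\Sigma_n(w_n),
\]
where $\Sigma_{n-1}$ is the leading block of $\Sigma_n$ of size $n-1$. In particular $k_n(\bar z)=k_n(z)$.

Fix $z\notin\R$, and choose the orthonormal basis so that $F_1,\dots,F_{n-1}$ vanish at $z$. For a unit directional derivative $\partial$, Jacobi's formula gives
\[
\partial\log k_n(z)=\sum_{j<n}\int_J(\partial\log s_z)|F_j|^2w_n
=\partial W_n(z)-\int_J(\partial\log s_z)|F_n|^2w_n .
\]
The first claim follows, because $|\nabla\log s_z|=\delta|\cot(\delta(z-\xi)/2)|\le\delta\coth(\delta|y|/2)\le2/|y|+\delta$.

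Next, $s_{iy}(\xi)=4\sinh^2(\delta y/2)+4\sin^2(\delta\xi/2)$. So $s_{2iR}/s_{iR}\ge1$ everywhere, and $s_{2iR}/s_{iR}\ge5/2$ for $|\xi|\le R$. By the first claim and Lemma \ref{Lbound},
\[
\rho_n([-R,R])\log\tfrac52\le W_n(2iR)-W_n(iR)\le\log\frac{k_n(2iR)}{k_n(iR)}+2+\delta R\le CNR.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lconv}]
\emph{Uniqueness.} A potential is locally bounded, so its measure has no atoms. Its means over the circles $|z|=R$ grow linearly in $R$, so its measure has infinite mass.

Let $U$ and $\tilde U$ be two potentials, with measures $\mu$ and $\tilde\mu$. By (S2) they are continuous on $\C\setminus\{0\}$. On that set, the bounded function $(U-\tilde U)^+$ vanishes on $\supp\tilde\mu$ and is subharmonic off $\supp\tilde\mu$. It is therefore subharmonic on $\C\setminus\{0\}$, and by (S3) it is zero. By symmetry $U=\tilde U$.

If $q$ is constant, the potential is $|y|+q$ and $\mu=d\xi/2\pi$. Conversely, if $\mu=d\xi/2\pi$, then $U-|y|$ is bounded and harmonic. It is thus constant, and so is $q$.

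\emph{Existence and convergence.} The functions $U_n=N^{-1}\log k_n$ are subharmonic, and locally uniformly bounded by Lemma \ref{Lbound}. Let $U$ be any subsequential limit as in (S1). We show that $U$ is a potential and that $\rho_n/N$ converges to its measure. By uniqueness this proves the lemma.

Integrate the gradient bound of Lemma \ref{Lpot} from the point $i$, and use the symmetry in $y$. For suitable constants $a_n$,
\[
|\log k_n-W_n-a_n|\le C(1+|z|+|\log|y||).
\]
The right side is locally integrable, and $\nabla^2W_n=4\pi\rho_n$ in the strip $|x|<\pi/\delta$. Dividing by $N$ shows that $\rho_n/N\to\mu:=\frac1{4\pi}\nabla^2U$ as distributions, hence vaguely. In particular $\mu$ is supported on $\R$.

Lemma \ref{Lbound} gives $U\ge|y|-C_0$. For an upper bound, let $E\subset\R\setminus\{0\}$ be compact and $\int_J|F|^2w_n=1$. In \eqref{poisson} use $\log|F|^2\le-\log w_n+|F|^2w_n$ on $E$, and Lemma \ref{Lbound} off $E$. For $y\ne0$ this gives
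\[
\limsup U_n(z)\le|y|+\int_Eq\,d\omega_z+C_1\int_{\R\setminus E}\log(2+|\xi|)\,d\omega_z .
\]
Let $E$ exhaust $\{\xi\neq0:q(\xi)\le C_1\log(2+|\xi|)\}$. Then $U(z)\le|y|+\int\bar q\,d\omega_z$ almost everywhere, where $\bar q=\min\{q,C_1\log(2+|\xi|)\}$. The function $\bar q$ is bounded, and continuous off $0$. The submean inequality on small discs now shows that $U-|y|$ is bounded, and that $U\le q$ on $\R\setminus\{0\}$.

Finally, suppose $U(\xi_0)<q(\xi_0)$ for a real $\xi_0\ne0$. By upper semicontinuity, (S1) and (A1), we have $k_nw_n\le e^{-cN}$ near $\xi_0$. Hence $\xi_0\notin\supp\mu$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lcomm}]
We use a local form of the finite-rank argument of \cite{Si}. The function
\[
b_n(\xi)=\frac{e^{i\delta\xi}-e^{-\delta}}{1-e^{-\delta}e^{i\delta\xi}}
\]
maps $J$, with its endpoints identified, diffeomorphically onto the unit circle. It converges to $(1+i\xi)/(1-i\xi)$ locally uniformly with all derivatives. Hence the functions $\chi\circ b_n^{-1}$ are bounded in $C^3$, and $\chi=\sum_{j\in\mathbb Z}a_{n,j}b_n^j$ with $|a_{n,j}|\le C_\chi(1+|j|)^{-3}$.

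If $F\in\mathcal E_n$ vanishes to order $|j|$ at $-i$ (for $j>0$) or at $i$ (for $j<0$), then $b_n^jF\in\mathcal E_n$. So $(1-\Pi)b_n^j\Pi$ has rank at most $|j|$ and norm at most $1$. Thus $\|(1-\Pi)\chi\Pi\|_1\le\sum_j|j||a_{n,j}|\le C_\chi$. The difference in the lemma equals $-\tr\big(\Pi\psi(1-\Pi)\chi\Pi\big)$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tgen}]
Part 1 is in Lemma \ref{Lconv}. Under the second alternative of (B3), Lemma \ref{Lbound} gives an $\eta>0$ with $\int_{-\eta}^\eta(1+|\psi_n|)d\rho_n\to0$. Then $\mu((-\eta,\eta))=0$, and $\|A_n(\psi_n\mathbf 1_{(-\eta,\eta)})\|_1\to0$ by \eqref{norms}. To prove \eqref{eig} below we may therefore set $\psi_n=\psi=0$ on $(-\eta,\eta)$. So in both alternatives we may assume $|\psi_n|\le C(1+|\xi|)^{-a}$.

By Lemma \ref{Lpot}, $N^{-1}\int_{|\xi|>R}|\xi|^{-2a}d\rho_n\le CR^{1-2a}$ for $R\ge1$. Since $\mu$ has no atoms, (B1) and Lemma \ref{Lconv} show that $\psi\in L^2(\mu)$ and that
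\[
N^{-1}\int(\psi_n-\chi)^2d\rho_n\to\int(\psi-\chi)^2d\mu
\]
for each even $\chi\in C_c^\infty$. The left side bounds $N^{-1}\|A_n(\psi_n)-A_n(\chi)\|_2^2$, and the right side can be made arbitrarily small. Also $\|A_n(\chi)\|\le\sup|\chi|$, and $N^{-1}\|A_n(\chi)\|_2^2\to\int\chi^2d\mu$ by Lemma \ref{Lcomm}. Hence the eigenvalues $a_j$ of $N^{-1/2}A_n(\psi_n)$ satisfy
\begin{equation}\label{eig}
\max_j|a_j|\to0,\qquad\sum_ja_j^2\to2\mathcal J .
\end{equation}
In an eigenbasis, $S_n(\psi_n)=\frac12\sum a_j(\zeta_j^2-1)$ with independent standard normal $\zeta_j$. Part 2 follows from Lyapunov's theorem. The log-likelihood ratio in part 3 equals
\[
\frac12\sum_j\frac{a_j}{1+a_j}(\zeta_j^2-1)+\frac12\sum_j\Big(\frac{a_j}{1+a_j}-\log(1+a_j)\Big)
=S_n(\psi_n)-\frac14\sum_ja_j^2+o_P(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{Pexp}]
Let $G_\epsilon(z)=\mathrm{Re}\sqrt{\epsilon^2-z^2}$, with the principal root. This function is subharmonic, satisfies $|y|\le G_\epsilon\le|y|+\epsilon$, and has
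\[
\frac1{4\pi}\nabla^2G_\epsilon=\frac1{2\pi}\frac{|\xi|}{\sqrt{\xi^2-\epsilon^2}}\mathbf 1_{\{|\xi|>\epsilon\}}d\xi .
\]
By Fubini's theorem, $\int_0^\infty G_{\epsilon_u}(\xi)du=\int_0^\infty\Phi(\sqrt{\xi^2+y^2})dy=q(\xi)$ for real $\xi\ne0$. In particular $\int_0^1\epsilon_u\,du\le q(1)+1$.

Put $U=\int_0^1G_{\epsilon_u}du$. Then $U-|y|$ is bounded, and the Riesz measure of $U$ has support $\{|\xi|\ge\epsilon_1\}$. On $\R\setminus\{0\}$, the difference $q-U=\int_1^\infty G_{\epsilon_u}du$ is nonnegative and vanishes on that support. So $U$ is the potential. The formula follows by substituting $|\xi|=\sqrt{\epsilon_u^2+y^2}$.
\end{proof}

\subsection{The maximum likelihood estimator}

Write $\mathcal A(P,\tilde P)=\int\sqrt{dP\,d\tilde P}$ for the Hellinger affinity. The next two lemmas control the likelihood away from the true parameter. The second follows the method of Ibragimov and Has'minskii \cite{IH}.

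\begin{lemma}\label{Lsep}
Suppose that the weights $w_n$ and $\tilde w_n$ each have a field, and put $\psi_n=(\tilde w_n-w_n)/(\tilde w_n+w_n)$. Let $Ne_n\to\infty$ and $R>0$. Suppose that on each compact interval $E\subset(R,\infty)$, for large $n$, $\psi_n$ has constant sign and $|\psi_n|\ge c_Ee_n$. Then $\mathcal A(P_{w_n},P_{\tilde w_n})\le\exp(-cNe_n^2)$.
\end{lemma}

\begin{lemma}\label{Lmle}
For each $n$ let $P_\theta$, $\theta\in\Theta$, be nondegenerate centered Gaussian laws with continuously differentiable covariance and Fisher information $I_n(\theta)$.
\begin{enumerate}
\item For every nondegenerate Gaussian law $P$ and closed interval $E\subset\Theta$,
\[
P\Big(\sup_{\theta\in E}\frac{dP_\theta}{dP}\ge1\Big)\le\big(4+|E|^2\sup_EI_n\big)\sup_{\theta\in E}\mathcal A(P,P_\theta)^{1/2}.
\]
\item Let $\theta=\theta_n$ stay in a compact subset of the interior of $\Theta$. Let $v_n\to\infty$ with $v_n\le N^{3/2}$. Suppose that $I_n\asymp v_n^2$ uniformly on $\Theta$, and that
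\[
\mathcal A(P_\theta,P_{\tilde\theta})\le C\exp\big(-c\min\{N,v_n^2(\tilde\theta-\theta)^2\}\big)\qquad(\tilde\theta\in\Theta).
\]
Suppose also that $\log(dP_{\theta+u/\sqrt{I_n(\theta)}}/dP_\theta)=uZ_n-u^2/2+o_P(1)$ for each $u$, with $Z_n$ tight. Then the maximum likelihood estimator satisfies $\sqrt{I_n(\theta)}(\hat\theta-\theta)=Z_n+o_P(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Lsep}]
The weights $(w_n+\tilde w_n)/2$ have as field the minimum of the two fields. Let $A_n$, $\rho_n$ and $\mu$ refer to these weights. The determinant formula for the affinity of two Gaussian laws gives
\[
\mathcal A(P_{w_n},P_{\tilde w_n})=\det\big(1-A_n(\psi_n)^2\big)^{1/4}\le\exp\big(-\tfrac14\|A_n(\psi_n)\|_2^2\big).
\]
Since $\mu$ has infinite mass, there are a compact interval $E\subset(R,\infty)$ and a smooth even $\chi\ge0$, supported in $E\cup(-E)$, with $\int\chi\,d\mu>0$. As $|\psi_n|\le1$, Lemmas \ref{Lconv} and \ref{Lcomm} give $|\tr A_n(\psi_n)A_n(\chi)|\ge cNe_n-C$. Also $\|A_n(\chi)\|_2\le C\sqrt N$. By the Cauchy--Schwarz inequality, $\|A_n(\psi_n)\|_2\ge c\sqrt Ne_n$.
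\end{proof}

\begin{proof}[Proof of Lemma \ref{Lmle}]
Put $Y(\theta)=(dP_\theta/dP)^{1/2}$. Under $P$, $\E Y(\theta)=\mathcal A(P,P_\theta)$ and $\E Y'(\theta)^2=I_n(\theta)/4$. Let $\mathcal A_*$ be the supremum of the affinities, and divide $E$ into $k=\lceil\mathcal A_*^{-1/2}\rceil$ equal cells. If $Y$ reaches $1$ in a cell, then either $Y\ge1/2$ at its left end or $\int|Y'|\ge1/2$ over the cell. By the Markov and Cauchy--Schwarz inequalities, the total probability is at most $2k\mathcal A_*+|E|^2\sup_EI_n/k$. This proves part 1.

For part 2, apply part 1 with $P=P_\theta$ to consecutive intervals of length $1/v_n$. For integers $j_0\ge1$,
\[
P_\theta(v_n|\hat\theta-\theta|\ge j_0)\le C\sum_{j\ge j_0}e^{-cj^2}+CN^{3/2}e^{-cN}.
\]
So $\hat u=\sqrt{I_n(\theta)}(\hat\theta-\theta)$ is tight. The processes $Y_n(u)=Y(\theta+u/\sqrt{I_n(\theta)})$ satisfy $\E(Y_n(u)-Y_n(u'))^2\le C(u-u')^2$. By Kolmogorov's criterion they are tight in $C[-R,R]$ for every $R$. Hence $Y_n(u)-\exp(uZ_n/2-u^2/4)\to0$ in probability, uniformly on compact sets. The exponential has its unique maximum at $u=Z_n$, so $\hat u-Z_n\to0$ in probability.
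\end{proof}

\subsection{The FOU$(p)$ process}

It suffices to prove each assertion along a further subsequence of any given subsequence, so we extract subsequences freely. We allow $H$ to depend on $n$ and converge in $(0,1)$, which is needed for Theorem \ref{Tnuis}. Put
\[
\delta=\Delta/\sqrt m,\qquad N=T/\sqrt m,\qquad v_n=m\sqrt N=T^{1/2}m^{3/4},\qquad t_n=m/p .
\]
Then $1\le m\le T^{2/3}\le N$. We may assume that $\kappa$ converges, that $m$ is bounded or tends to infinity, and that
\[
t_n\to t\in[0,1],\qquad m/N\to\gamma\in[0,1],\qquad\beta L/m\to\Lambda\in(1,\infty].
\]
In limiting expressions, $\kappa$ and $\beta$ stand for their limits.

Consider any FOU model with size in $\Theta$, not necessarily the one whose order defines $m$. Put
\[
\phi_n(\xi)=m^{-1}Q(\xi/\sqrt m),\qquad g_n(\xi)=|\xi|^{-\beta}e^{-m\phi_n(\xi)},\qquad w_n=[g_n]=g_n+r_n,
\]
where $[g](\xi)=\sum_{j\in\mathbb Z}g(\xi+2\pi j/\delta)$. The covariance matrix of the sample is $\Sigma_n(w_n)$, up to a factor that depends only on $\sigma$, $H$ and $m$. From \eqref{spec},
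\[
\phi_n\le\kappa^2/\xi^2,\qquad|\phi_n'|\le2\kappa^2/|\xi|^3,\qquad e^{-m\phi_n}\le(1+\kappa^2/\xi^2)^{-1}.
\]
These bounds give (A2). They also give, along a subsequence, $\phi_n\to\phi$ locally uniformly off $0$.

For $\xi\in J$ and $j\ne0$ we have $|\xi+2\pi j/\delta|\ge\pi/\delta$, and at such points $m\phi_n\le C\Delta^2$. Hence
\begin{equation}\label{alias}
r_n\asymp\delta^\beta=e^{-\beta L}m^{-\beta/2}\quad\text{uniformly on }J.
\end{equation}
It follows that $w_n$ has field
\[
q=\gamma\min\{\phi,\Lambda\}.
\]
Moreover $\log(g_n/r_n)=\beta L-m\phi_n+\frac\beta2\log m+O(1)$ locally uniformly off $0$. Therefore
\begin{equation}\label{cut}
g_n/w_n\to\mathbf 1_{\{\phi<\Lambda\}}\quad\text{locally uniformly on }\{\xi\ne0:\phi(\xi)\ne\Lambda\}.
\end{equation}
Note that $\phi<\Lambda$ for $|\xi|>\max\Theta$.

For $P_{p,\kappa}$ we have $\phi_n=\phi_{t_n,\kappa}$ and $\phi=\phi_{t,\kappa}$, where
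\begin{equation}\label{phi}
\phi_{t,\kappa}(\xi)=\int_0^{\kappa^2}\!\frac{ds}{\xi^2+ts},\qquad
\partial_\kappa\phi_{t,\kappa}=\frac{2\kappa}{\xi^2+t\kappa^2},\qquad
\partial_t\phi_{t,\kappa}=-\int_0^{\kappa^2}\!\frac{s\,ds}{(\xi^2+ts)^2}.
\end{equation}
For a general model put $c_k=m^{k-1}\sum_i\lambda_i^{2k}$, so that $\phi_n=\sum_{k\ge1}(-1)^{k-1}c_k\xi^{-2k}/k$ for large $|\xi|$. For $P_{\tilde p,\tilde\kappa}$ these coefficients are $\tilde c_k=\tilde\kappa^{2k}\tilde t^{\,k-1}$, where $\tilde t=m/\tilde p$. The last formula also covers $\tilde p=\infty$.

We need one lemma for nearby models and one for distant models.

\begin{lemma}\label{Lloc}
Let $g_n$ and $w_n$ belong to $P_{p,\kappa}$. Let $h_n$ be even continuous functions on $\R\setminus\{0\}$ converging locally uniformly to $h$. Assume that
\[
\text{(i) }\ |h_n|\le\frac C{1+\xi^2},\qquad\text{or}\qquad
\text{(ii) }\ t=0\ \text{ and }\ |h_n|\le C(\xi^{-2}+\xi^{-6}).
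\]
Then $[g_nh_n]/w_n$ is admissible with limit $h\mathbf 1_{\{\phi<\Lambda\}}$. The same holds for $\sqrt N([\tilde g_n]/w_n-1)$, where $\tilde g_n=g_ne^{h_n/\sqrt N}$, provided in case (ii) that $\tilde g_n$ belongs to an FOU model with size in $\Theta$ and $m\max_i\tilde\lambda_i^2\to0$.
\end{lemma}

\begin{lemma}\label{Lglob}
Let $P_n$ be either $P_{p,\kappa}$, or a law as in Theorem \ref{Tsame} with spread rates. Put $d=\sum_{k=1}^3|c_k-\tilde c_k|$. Then, uniformly in $1\le\tilde p\le\infty$ and $\tilde\kappa\in\Theta$,
\[
\mathcal A(P_n,P_{\tilde p,\tilde\kappa})\le C\exp\big(-c\min\{N,v_n^2d^2\}\big).
\]
In the first case $d\ge c(|\kappa-\tilde\kappa|+|t_n-\tilde t|)$, and in the second $d\ge ct_n^2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Lloc}]
Both sequences have the form $\psi_n=[g_nh_n^*]/[g_n]$, with $h_n^*=h_n$ or $h_n^*=\sqrt N(e^{h_n/\sqrt N}-1)$. So $\psi_n(\xi)$ is an average of values of $h_n^*$ at points of modulus at least $|\xi|$. This gives (B2), and also (B3) in case (i). The terms with $j\ne0$ contribute $O(\delta^2)$ to $\psi_n$, and $\{\phi=\Lambda\}$ has at most two points. So (B1) follows from \eqref{cut}.

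It remains to check (B3) in case (ii), where $m=M\to\infty$. Fix $\eta\le1$. If $m\max_i\lambda_i^2\le\eta^2$, concavity of the logarithm gives
\[
m\phi_n(\xi)\ge\frac{m\kappa^2}{\eta^2}\log\Big(1+\frac{\eta^2}{\xi^2}\Big).
\]
For $|\xi|\le\eta$ and large $n$ it follows that $e^{-m\phi_n}\le(\xi/\eta)^{10}\,2^{5-m\kappa^2/\eta^2}$. The same bound holds for the model of $\tilde g_n$. Now $g_n|h_n^*|$ is at most $|h_n|g_n$ for the first sequence and $|h_n|\max\{g_n,\tilde g_n\}$ for the second. Since $\beta<3$, we obtain
\[
(1+|\psi_n|)w_n\le C_\eta e^{-cm/\eta^2}+Cr_n\qquad(|\xi|\le\eta),
\]
with $c$ independent of $\eta$.

If $\Lambda<\infty$, then $w_n\ge r_n\ge e^{-(\Lambda+1)m}$ by \eqref{alias}. Choosing $\eta$ small shows that $\psi_n$ is bounded. If $\Lambda=\infty$, then eventually $m=T^{2/3}=N$, and $N^{-1}\log\sup r_n\to-\infty$. So the second alternative of (B3) holds.
\end{proof}

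\begin{proof}[Proof of Lemma \ref{Lglob}]
In the first case, the lower bound on $d$ follows from $c_1=\kappa^2$, $c_2=\kappa^4t_n$ and $t_n\le1$. In the second case, Jensen's inequality and $\max_i\lambda_i^2\le C/p$ give
\[
\kappa^{2k}t_n^{k-1}\le c_k\le\kappa^2(Ct_n)^{k-1}.
\]
If $d/t_n^2$ were small, the ratios $\tilde c_k/c_k$, $k\le3$, would all be close to $1$. This is impossible, because $\tilde c_1\tilde c_3=\tilde c_2^2$ and $c_1c_3\ge(1+\varepsilon)c_2^2$.

For the affinity, take any sequence $(\tilde p,\tilde\kappa)$ with $v_nd\ge1$, and put $e_n=\min\{1,md\}$. Then $Ne_n\ge\sqrt N$ and $Ne_n^2=\min\{N,v_n^2d^2\}$. It suffices to find a subsequence to which Lemma \ref{Lsep} applies, since the uniform bound then follows by contradiction.

Put $D_n=(\phi_n-\tilde\phi_n)/\min\{1,d\}$. We claim that along a subsequence, for some $R>\max\Theta$, the following holds on $[R,\infty)$: $|D_n|\le C\xi^{-2}$, and $D_n$ converges locally uniformly to a function without zeros.

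If $\tilde t\to\infty$, then $d\to\infty$ and $\tilde\phi_n\to0$. So $D_n\to\phi$, and $\phi(\xi)\sim\kappa^2\xi^{-2}$ at infinity.

If $\tilde t$ is bounded, then $d$ is bounded and $|c_k-\tilde c_k|\le C^kd$ for all $k$. In the first case this follows from the mean value theorem. In the second it holds because $c_k\le C^kt_n^2$ and $\tilde c_k\le C^k\tilde c_3\le C^k(c_3+d)$ for $k\ge3$. Thus $D_n$ is a power series in $\xi^{-2}$ with coefficients bounded by $C^k$. The moduli of its first three coefficients have sum at least $1/3$. A subsequential limit is therefore a nonzero power series, which has no zeros for large $\xi$. This proves the claim.

Let $E\subset(R,\infty)$ be a compact interval. On $E$, the function
\[
\frac{\tilde g_n-g_n}{\tilde g_n+g_n}=\tanh\big(\tfrac12m\min\{1,d\}D_n\big)
\]
has constant sign and modulus at least $c_Ee_n$. For $|\xi|\ge\pi/\delta$ we have $m|\phi_n-\tilde\phi_n|\le C\Delta^2e_n$, so $|\tilde r_n-r_n|\le Ce_nr_n$. Finally $r_n+\tilde r_n=o(g_n)$ on $E$, by \eqref{alias} and \eqref{cut}. Hence the hypothesis of Lemma \ref{Lsep} holds.
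\end{proof}

\begin{proof}[Proof of Theorem \ref{Tmain}]
\emph{Part 1.} Apply Lemma \ref{Lloc} with $h_n=-\partial_\kappa\phi_{t_n,\kappa}$, using (i) if $t>0$ and (ii) if $t=0$. It shows that $\psi_n^0=m^{-1}\partial_\kappa\log w_n$ is admissible, with limit $\psi^0=-\partial_\kappa\phi_{t,\kappa}\mathbf 1_{\{\phi<\Lambda\}}$. The score is $v_nS_n(\psi_n^0)$. By Theorem \ref{Tgen},
\begin{equation}\label{Jlim}
\frac{I_n}{Tm^{3/2}}\to\mathcal J=\int_{\{\phi<\Lambda\}}\frac{2\kappa^2}{(\xi^2+t\kappa^2)^2}\,\mu(d\xi),
\end{equation}
where $\mu$ is the equilibrium measure of $\gamma\min\{\phi_{t,\kappa},\Lambda\}$. The limit is finite, and it is positive because $\mu$ has unbounded support. This argument applies to every sequence of orders and of sizes in $\Theta$. So part 1 holds uniformly in both.

\emph{Part 2.} Theorem \ref{Tgen} gives $Z_n\wto\mathcal N(0,1)$. For $\tilde\kappa=\kappa+u/\sqrt{I_n}$, apply Lemma \ref{Lloc} with $h_n=v_n(\phi_{t_n,\kappa}-\phi_{t_n,\tilde\kappa})$. Then $\psi_n=\sqrt N(\tilde w_n/w_n-1)$ is admissible with limit $u\mathcal J^{-1/2}\psi^0$. The sequence $\psi_n-u\mathcal J^{-1/2}\psi_n^0$ has limit zero, so $S_n(\psi_n)=uZ_n+o_P(1)$. The likelihood expansion is now part 3 of Theorem \ref{Tgen}. The expansion of $\hat\kappa$ follows from Lemmas \ref{Lmle} and \ref{Lglob}.

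\emph{Part 3.} Here $\Lambda=\infty$. If $\gamma=0$, then $m=p$ eventually, $\mu=d\xi/2\pi$ and $\mathcal J=1/(2\kappa)$. This agrees with \eqref{info}, in which $\tau\sim2p^{3/2}/(\kappa T)\to0$.

Let $\gamma>0$. Then $Tm^{3/2}\sim\gamma T^2$ and $\kappa^2T^2/(4p^3)\to\kappa^2t^3/(4\gamma^2)$. Since $\int_0^\infty(b+y^2)^{-3/2}dy=1/b$, Proposition \ref{Pexp} applies to $q=\gamma\phi_{t,\kappa}$ with
\[
\Phi(\epsilon)=\gamma\int_0^{\kappa^2}(\epsilon^2+ts)^{-3/2}ds,
\qquad\text{and gives}\qquad
\mathcal J=\frac{\kappa^2}2\int_0^1(\epsilon_u^2+t\kappa^2)^{-3/2}du .
\]
If $t=0$, then $\epsilon_u^{-3}=u/(\gamma\kappa^2)$ and $\mathcal J=1/(4\gamma)$. This is \eqref{info} with $\tau\to1$.

If $t>0$, put $R=(\epsilon^2+t\kappa^2)^{1/2}$ and $b=\epsilon/R$. Then
\[
\Phi(\epsilon)=\frac{2\gamma}t\Big(\frac1\epsilon-\frac1R\Big),\quad
-\Phi'(\epsilon)=\frac{2\gamma(1-b^3)}{t\epsilon^2},\quad
\epsilon^2=\frac{t\kappa^2b^2}{1-b^2},\quad
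db=\frac{t\kappa^2}{R^3}d\epsilon .
\]
The equation $\Phi(\epsilon)=1$ becomes $(1-b)^3(1+b)/b^2=\kappa^2t^3/(4\gamma^2)$. Its solution is the limit of $\tau$, which we again call $\tau$. Substituting $u=\Phi(\epsilon)$,
\[
\mathcal J=\frac{\gamma}{\kappa^2t^3}\int_\tau^1\frac{(1-b^2)(1-b^3)}{b^2}db
=\frac\gamma{\kappa^2t^3}\,\frac{(1-\tau)^3(4+3\tau+\tau^2)}{4\tau}
=\frac{\tau(4+3\tau+\tau^2)}{16\gamma(1+\tau)} .
\]

\emph{Part 4.} Here $m=L$, $t=\gamma=0$ and $\Lambda=\beta$. So $\mu=d\xi/2\pi$, and
\[
\mathcal J=\frac{2\kappa^2}\pi\int_{\kappa/\sqrt\beta}^\infty\xi^{-4}d\xi=\frac{2\beta^{3/2}}{3\pi\kappa}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Torder}]
Put $\ell_n=v_nm/p^2$. Then $\ell_n^2=N$ if $p\le M$, and $\ell_n^2=TM^{7/2}/p^4$ otherwise.

\emph{Part 1.} The hypothesis gives $\ell_n\to\infty$, $p\ell_n\ge T^{1/4}$ and $p\le T$. If $\hat p\ne p$, then $dP_{\tilde p,\tilde\kappa}/dP_{p,\kappa}\ge1$ for some $\tilde p\ne p$ and $\tilde\kappa\in\Theta$. We bound the probability of this event by Lemma \ref{Lglob} and part 1 of Lemma \ref{Lmle}.

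For $p/2\le\tilde p\le2p$ we have $v_n|t_n-\tilde t|\ge\ell_n|p-\tilde p|/2$, and the Fisher information is at most $Cv_n^2$. Using intervals of length $1/v_n$, these orders contribute at most
\[
C\sum_{k\ge1}\sum_{j\ge0}e^{-c(\ell_n^2k^2+j^2)}+CTv_ne^{-cN}\to0 .
\]
For the other orders, $v_n|t_n-\tilde t|\ge p\ell_n/2$, and the Fisher information is at most $CT^2$. Using $E=\Theta$, they contribute at most $CT^3e^{-c\sqrt T}\to0$.

\emph{Part 2.} Now $p/M\ge cT^{1/6}$, so $t=0$, and $\ell_n$ is bounded. Put $h_n=v_n(\phi_{m/p,\kappa}-\phi_{m/(p+1),\kappa})$. By \eqref{phi}, $|h_n|\le C\xi^{-4}$, and along a subsequence $h_n$ converges to a multiple of $\xi^{-4}$. By Lemma \ref{Lloc} and Theorem \ref{Tgen}, $\log(dP_{p+1,\kappa}/dP_{p,\kappa})$ converges in law to $\mathcal N(-s/2,s)$ for some $s\ge0$. Le Cam's first lemma gives mutual contiguity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tnuis}]
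\emph{The preliminary estimates.} We have $0\le1-e^{-Q(x)}\le\kappa^2/x^2$ and $\int\sin^4(jx/2)|x|^{-\beta-2}dx<\infty$. Comparison with fractional Brownian motion therefore gives
\[
\E V_j=e^\nu j^{2H}(4-4^H)\big(1+O(\Delta^2+1/n)\big).
\]
The filtered sequences have spectral densities bounded by $Ce^\nu$, so $\V(V_j)\le Ce^{2\nu}/n$. As $n\Delta^4=O(1)$, we get $(\hat H-H,\hat\nu-\nu)=O_P(n^{-1/2})$. With probability arbitrarily close to one, the rounded estimate is thus one of a bounded number of nonrandom points. It suffices to prove the theorem for a nonrandom sequence $(\tilde H,\tilde\nu)=(H,\nu)+O(n^{-1/2})$. Let $\tilde f$ and $\tilde P$ be the spectral density and the law with these values and the true $p,\kappa$.

\emph{Contiguity.} Put $\varepsilon=\min\{H,1/10\}$. Then
\[
|\tilde f(x)/f(x)-1|\le Cn^{-1/2}\big(|\Delta x|^\varepsilon+|\Delta x|^{-\varepsilon}\big).
\]
Periodize, using \eqref{alias} and $\beta-\varepsilon>1$. With the normalization used for $w_n$, the law $\tilde P$ has weight $(1+\varphi_n)w_n$, where
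\[
|\varphi_n|\le Cn^{-1/2}\big(1+|\delta\xi|^{-\varepsilon}g_n/w_n\big)\quad\text{on }J.
\]
Since $p\ge2$, for $|\xi|\le1$ we have $g_n\le C|\xi|$, and so $g_n/w_n\le(g_n/r_n)^\varepsilon\le C|\xi|^\varepsilon\delta^{-3\varepsilon}$. Hence $N\sup\varphi_n^2\le C\delta^{1-8\varepsilon}\to0$. By Lemma \ref{Lpot},
\[
\int\varphi_n^2d\rho_n\le o(1)+\frac Cn\int_{|\xi|\ge1}|\delta\xi|^{-2\varepsilon}d\rho_n\le o(1)+\frac{CN}{n\delta}=O(1).
\]
Thus $B=A_n(\varphi_n)$ satisfies $\sqrt N\|B\|\to0$ and $\|B\|_2=O(1)$. The computation after \eqref{eig} shows that $\tilde P$ and $P_{p,\kappa}$ are mutually contiguous.

Theorems \ref{Tmain} and \ref{Torder} apply under $\tilde P$, with the same limits $\mu$, $\psi^0$ and $\mathcal J$. Contiguity then gives the assertion on $\hat p$. It also gives $\sqrt{I_n}(\hat\kappa-\kappa)=\tilde Z_n+o_P(1)$, where $\tilde Z_n$ is the normalized score at $\tilde P$. It remains to show that $\tilde Z_n-Z_n\to0$ in probability.

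\emph{The two scores.} Let $\tilde S_n$ be the statistic $S_n$ for $\tilde P$. For even $\chi\in C_c^\infty$ put $A=N^{-1/2}A_n(\chi)$, so that $\|A\|_2=O(1)$ and $\|A\|_1=O(\sqrt N)$. We have
\[
2\tilde S_n\Big(\frac\chi{1+\varphi_n}\Big)=\zeta^\top(1+B)^{-1}A(1+B)^{-1}\zeta-\tr\big((1+B)^{-1}A\big).
\]
Under $P_{p,\kappa}$, the difference between this and $2S_n(\chi)$ has variance $O(\|B\|^2\|A\|_2^2)=o(1)$. Its mean is $-\tr(AB(1+B)^{-2})=O(\|A\|_1\|B\|)=o(1)$.

By Theorem \ref{Tgen}, the variances of $\sqrt{\mathcal J}Z_n-S_n(\chi)$ under $P_{p,\kappa}$ and of $\sqrt{\mathcal J}\tilde Z_n-\tilde S_n(\chi/(1+\varphi_n))$ under $\tilde P$ both tend to $\frac12\int(\psi^0-\chi)^2d\mu$. This limit can be made arbitrarily small, and contiguity completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tsame}]
\emph{Part 1.} From $\max_i\lambda_i^2\le C/p$ we get
\[
p^*\ge cp,\qquad\Big|\frac{\kappa^4}{p^*}-\sum_i\lambda_i^4\Big|\le\frac C{p^2},\qquad\sum_i\lambda_i^6\le\frac C{p^2}.
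\]
For $s\ge0$ we have $|\log(1+s)-s+s^2/2|\le s^3/3$. So the functions $Q$ of the two models differ by at most $Cp^{-2}(x^{-4}+x^{-6})$. Apply Lemma \ref{Lloc} with base model $P_{p^*,\kappa}$, for which $m=M$ and $t=0$, and with $\tilde g_n$ belonging to $P_n$. Here $m\max_i\lambda_i^2\le CM/p\to0$, and
\[
|h_n|\le C\big(TM^{11/2}/p^4\big)^{1/2}(\xi^{-4}+\xi^{-6}).
\]
Thus $h=0$. By Theorem \ref{Tgen} the likelihood ratio tends to $1$ in probability, and Scheff\'e's lemma gives the claim.

\emph{Part 2.} By Lemma \ref{Lglob}, $v_n^2d^2\ge cv_n^2t_n^4=cTm^{11/2}/p^4$. This tends to infinity, whether $m=p$ or $m=M$. So the affinities tend to zero uniformly, and $d_{TV}\ge1-\mathcal A$.
\end{proof}

\subsection{Flat spectral zeros}

\begin{proof}[Proof of Theorem \ref{Tflat}]
Take $\delta=n^{-1/(\alpha+1)}$, so that $N=\delta^{-\alpha}$, and put $v_n=N^{3/2}$. The weights $w_n(\xi)=f_0(\delta\xi)\exp(-N\theta|\xi|^{-\alpha})$ have field $\theta|\xi|^{-\alpha}$. The function $N^{-1}\partial_\theta\log w_n=-|\xi|^{-\alpha}$ is admissible. For $u_n\to u$ and $\tilde\theta=\theta+u_n/v_n$, the sequence
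\[
\sqrt N(\tilde w_n/w_n-1)=\sqrt N\big(\exp(-u_n|\xi|^{-\alpha}/\sqrt N)-1\big)
\]
is admissible with limit $-u|\xi|^{-\alpha}$. In both cases (B2) holds with $a=\alpha$. The second alternative of (B3) holds because its integrand is at most $C\sqrt N\exp(-N\theta\eta^{-\alpha}/2)$.

Theorem \ref{Tgen} gives local asymptotic normality and $I_n(\theta)\sim\frac12N^3\int|\xi|^{-2\alpha}d\mu$. Proposition \ref{Pexp} applies with $\Phi(\epsilon)=b\epsilon^{-\alpha-1}$, where $b=2\theta/\mathrm B(\frac12,\frac\alpha2)$. Hence
\[
\int|\xi|^{-2\alpha}d\mu=\frac{\mathrm B(\frac12,\alpha-\frac12)}{2\pi}\int_0^1\Big(\frac ub\Big)^{\frac{2\alpha-1}{\alpha+1}}du
=\frac{(\alpha+1)\,\mathrm B(\frac12,\alpha-\frac12)}{6\pi\alpha}\,b^{-\frac{2\alpha-1}{\alpha+1}},
\]
which is the stated formula. The argument applies to convergent sequences in $\Theta$, so $I_n\asymp v_n^2$ uniformly.

Finally, $(\tilde w_n-w_n)/(\tilde w_n+w_n)=\tanh(\frac12N(\theta-\tilde\theta)|\xi|^{-\alpha})$. Lemma \ref{Lsep} therefore applies, with $e_n=\min\{1,N|\theta-\tilde\theta|\}$, to every convergent sequence $\tilde\theta\in\Theta$ with $v_n|\theta-\tilde\theta|\ge1$. As in Lemma \ref{Lglob}, this gives the uniform affinity bound required in part 2 of Lemma \ref{Lmle}, which completes the proof.
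\end{proof}

\end{document}
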